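# The Speed of Local Dissipative State Engineering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which pure states can be made the exact fixed point of a local, time-independent Lindblad equation that converges quickly.

Firstly, consider generators of finite range on a lattice of any dimension, and require each local term to fix the target. We prove that a rapidly mixing generator of this kind exists if and only if two conditions hold. Distant measurements must steer local expectation values only by an exponentially small amount, and shallow circuits must approximate the local marginals. We then construct purely dissipative generators of constant range, without ancillas, which converge in time $O(\log n)$ on $n$ sites. The coherent Gibbs states of the Ising model meet the criterion exactly when $\beta<\beta_c$.

Secondly, we prove that a translation invariant generator of finite range with pure fixed points mixes on tori of side $L$ either in time $O(\log L)$ or in time $\Omega(L)$.

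Thirdly, we treat few-body generators with no geometric restriction and $O(n^\alpha)$ ancillas, for any fixed $\alpha>0$. Polynomial mixing time is possible if and only if the target has polynomial circuits in the same space and is an eigenvector of a few-body Hamiltonian with inverse polynomial spectral separation. It follows that all Dicke states can be stabilised in polynomial time by few-body generators without ancillas.

## Introduction

Engineered noise can drive a quantum system into a chosen state from any initial condition [2, 3]. O'Meara [1, Ch. 3] builds such noise from the symmetries of the target. His Lindblad terms are products of a Pauli matrix and a shifted element of the target's centraliser. The method gives many solutions for one state, and the task of optimising over them is left open. Here we optimise the convergence time over all local solutions.

Existence is well understood. A pure state is the unique fixed point of local dissipation precisely when it is the unique ground state of a frustration-free Hamiltonian [3, 4], and Hamiltonian terms can enlarge this class [5]. These results give no useful time bound in general.

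Logarithmic time is known for particular families. It is immediate for states made exactly by a circuit of constant depth, such as graph states on a lattice [2]. It has been proved for injective matrix product states and highly injective tensor networks [6], and for weakly interacting systems with Lindblad terms that have tails [7]. In the other direction, rapid mixing forces local indistinguishability [8] and is incompatible with topological order [9].

We show that local indistinguishability and shallow preparability together are also sufficient, with no perturbative assumption. The main difficulty is that an approximate preparation has to be turned into an exact fixed point, by Lindblad terms whose range does not grow with the system or the accuracy.

The paper is organised as follows.

In Section 1 we collect the notation and the locality estimates.

In Section 2 we prove the criterion for rapid mixing of frustration-free generators (Theorem 1).

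In Section 3 we show that translation invariant generators with pure fixed points have no mixing times between logarithmic and linear (Theorem 2).

In Section 4 we prove the criterion for polynomial time, for few-body generators with ancillas (Theorem 3).

Section 5 applies the results to Ising and Dicke states.

## 1 Background

### 1.1 Local Lindblad Generators

Fix $D\ge1$ and $d\ge 2$. Place a $d$-level system on each of the $n=L^D$ sites of the torus $\Lambda=(\mathbb Z/L\mathbb Z)^D$. We use the maximum distance and write $X^{+\ell}$ for the set of sites within distance $\ell$ of $X$. The letters $C,c$ denote positive constants that are independent of $L$, $X$ and $\ell$. They may change from line to line.

For a pure state $\psi$ we write $\psi_X$ for its marginal on $X$, and $\langle A\rangle=\langle\psi|A|\psi\rangle$. The same letter denotes the vector and its projection.

We consider $\dot\rho=\mathcal L\rho$ with

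$$\mathcal L=\sum_{x\in\Lambda}\mathcal L_x,\qquad \mathcal L_x=-\mathrm i[h_x,\cdot\,]+\sum_a\mathcal D[V_{x,a}],\qquad \mathcal D[V]\rho=V\rho V^\dagger-\tfrac12\{V^\dagger V,\rho\}.$$

The generator has *range* $r$ and *strength* $J$ if each $\mathcal L_x$ acts within $x^{+r}$ and $\|\mathcal L_x\|_\diamond\le J$. We put $\mathcal L_B=\sum_{x\in B}\mathcal L_x$.

The generator is *frustration-free* for $\psi$ if $\mathcal L_x\psi=0$ for all $x$. It is *purely dissipative* for $\psi$ if all $h_x=0$ and all $V_{x,a}|\psi\rangle=0$. This is the convention of [4]; unlike [1], we do not ask for traceless Lindblad terms.

The *mixing time* $t_{\rm mix}$ is the least $t$ such that $\|e^{t\mathcal L}\rho-\rho_\infty\|_1\le\frac12$ for all states $\rho$, where $\rho_\infty$ is a fixed point. It is infinite if there is no such $t$. The channel $e^{t_{\rm mix}\mathcal L}$ at least halves the trace norm of every traceless Hermitian operator.

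A family of generators is *rapidly mixing* if there are $C,\gamma>0$ such that

$$\|e^{t\mathcal L^*}A-\operatorname{tr}(\rho_\infty A)\|\le C|X|\,e^{-\gamma t}\|A\| \tag{1.1}$$

for every set $X$ and every $A$ supported in $X$. Taking $X=\Lambda$ gives $t_{\rm mix}=O(\log n)$.

We use the Lieb–Robinson bounds in the following form.

**Proposition 1.1.1** ([10, 11]). *There are $v,C$, depending only on $D,r,J$, such that the following hold for $A$ supported in $X$ and $t\ge0$.*

1. *If a linear map $\mathcal K$ acts only on $Y$ and $\mathcal K(\mathbb 1)=0$, then*
$$\|\mathcal K e^{t\mathcal L^*}A\|\le C|Y|\,\|\mathcal K\|_{\rm cb}\|A\|\,e^{vt-\operatorname{dist}(X,Y)}.$$
2. *If $B\supseteq X^{+\ell}$, then*
$$\|e^{t\mathcal L^*}A-e^{t\mathcal L_B^*}A\|\le C|X|\,\|A\|\,e^{vt-\ell}.$$

### 1.2 Support Projections and Cells

Let $P_Y$ be the support projection of $\psi_Y$, and let $Q_Y=\mathbb 1-P_Y$. By the Schmidt decomposition, the range of $P_Y$ consists of the vectors $O|\psi\rangle$ with $O$ supported outside $Y$. In particular, $P_{Y'}\le P_Y$ for $Y\subseteq Y'$. The projection $Q_Y$ commutes with $\psi$, and it will play the part of the shifted centraliser elements of [1].

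**Lemma 1.2.1.** *If $\mathcal L_x\psi=0$ and $Y\supseteq x^{+r}$, then $\|\mathcal L_x\sigma\|_1\le 2J\sqrt{\operatorname{tr}(\sigma Q_Y)}$ for every state $\sigma$.*

*Proof.* For $O,O'$ supported outside $Y$ we have $\mathcal L_x(O\psi O')=O(\mathcal L_x\psi)O'=0$. Hence $\mathcal L_x(P_Y\sigma P_Y)=0$. Now use $\|\sigma-P_Y\sigma P_Y\|_1\le2\sqrt{\operatorname{tr}(\sigma Q_Y)}$. □

For $\ell\le L$, cut each coordinate circle into $\lfloor L/\ell\rfloor$ intervals with lengths between $\ell$ and $2\ell$. Products of these intervals are the *cells of size $\ell$*. They form a torus, whose maximum distance we call the *cell distance*. For $\ell>L$ there is a single cell.

Let $E_Y$ be the normalised partial trace over $Y$, tensored with the identity on $Y$. Following [12], define

$$\delta_b(A)=\|A-E_bA\|,\qquad [\![A]\!]=\sum_{\text{cells }b}\delta_b(A).$$

Telescoping gives, for any union of cells $Y$,

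$$\|A-E_YA\|\le\sum_{b\subseteq Y}\delta_b(A). \tag{1.2}$$

Thus $\|A-\operatorname{tr}(\rho A)\|\le2[\![A]\!]$ for every state $\rho$. Also $[\![A]\!]\le2|X|\|A\|$ when $A$ is supported in $X$. Exponential decay of $[\![\cdot]\!]$ under $e^{t\mathcal L^*}$ therefore implies (1.1).

## 2 Engineering Pure State Fixed Points in Logarithmic Time

### 2.1 Introduction

A *circuit of radius $\ell$* is a product $U$ of unitary gates such that conjugation by $U$ or $U^\dagger$ enlarges supports by at most $\ell$. It acts on the system and on any finite number of ancillas attached to each site. Its *output* is $\chi=U|0\rangle$, where $|0\rangle$ is a product state. For example, $m$ layers of channels on disjoint sets of diameter at most $w$ dilate to a circuit of radius $mw$.

Consider a family of pure states on tori. We introduce two conditions, with constants uniform over the family.

**(S) Decay of steering.** For every cube $X$, every $A$ supported in $X$, and $Y=X^{+\ell}$,

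$$\|P_Y(A-\langle A\rangle)P_Y\|\le C|X|\,e^{-c\ell}\|A\|.$$

**(P) Shallow preparability.** There is a function $f$, decaying faster than every power, with the following property. For each $\ell\ge 1$, some circuit of radius $\ell$ has an output whose system marginals satisfy

$$\|\chi_X-\psi_X\|_1\le|X|f(\ell)\quad\text{for every cube }X.$$

Condition (S) says that no outcome of a measurement outside $Y$, however unlikely, changes the state on $X$ by much. It is the local topological order condition of [13], stated with support projections so that no Hamiltonian appears. Since the ancillas in (P) are discarded, (P) is a local and approximate form of invertibility of the phase.

**Theorem 1.** *For a family of pure states on $D$-dimensional tori, the following are equivalent.*

*(a) The states are the fixed points of a rapidly mixing family of frustration-free generators of bounded range and strength.*

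*(b) The states are the fixed points of a rapidly mixing family of purely dissipative generators of bounded range and strength.*

*(c) Conditions (S) and (P) hold.*

The generators act on the given sites only. Clearly (b) implies (a). We prove (c)⇒(b) in Section 2.2 and (a)⇒(c) in Section 2.3.

### 2.2 Lindblad Terms from an Approximate Circuit

The idea is to undo the circuit, reset a block, and redo the circuit. This operation is used for state learning in [14]. We convert it into Lindblad terms that annihilate $\psi$ exactly, and then prove contraction by comparing volume with surface, as Dobrushin and Shlosman did for classical spins [15].

Assume (S) and (P). Let $U$ be the circuit from (P) of radius $\ell_0$, where $\ell_0$ is a large constant to be chosen. Let $\sigma_E$ be the marginal of $\chi$ on the ancillas.

For a set of sites $B$, let $\{|j\rangle\}$ be an orthonormal basis of the system and ancillas at $B$ which contains $|0\rangle$. Define

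$$J_j=U\,|0\rangle\langle j|_B\,U^\dagger,\qquad \Pi_B=J_0,$$

$$\mathcal S_B(\rho)=\operatorname{tr}_E\sum_jJ_j(\rho\otimes\sigma_E)J_j^\dagger,\qquad K_B=\operatorname{tr}_E\big[(\mathbb 1\otimes\sigma_E)(\mathbb 1-\Pi_B)\big].$$

The channel $\mathcal S_B$ and the operator $0\le K_B\le\mathbb 1$ act on the system within $B^{+\ell_0}$.

**Lemma 2.2.1.** *The channel $\mathcal S_B$ has the following properties.*

1. *For every $A$, the operator $\mathcal S_B^*A$ acts trivially on all sites at distance greater than $\ell_0$ from $\Lambda\setminus B$.*
2. *The map $\mathcal S_B^*$ enlarges supports by at most $2\ell_0$.*
3. *There are operators $W_{B,a}$ supported in $B^{+\ell_0}$ with*
$$\mathcal S_B-\mathrm{id}=\sum_a\mathcal D[W_{B,a}],\qquad \sum_aW_{B,a}^\dagger W_{B,a}=2K_B.$$

*Proof.* The map $\mathcal S_B^*$ has four steps. It forms $U^\dagger AU$, takes the expectation in $|0\rangle$ on $B$, conjugates by $U$, and takes the expectation in $\sigma_E$. After the second step the operator is supported outside $B$. Only the first and third steps enlarge supports. This proves 1 and 2.

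Since $\sum_jJ_j^\dagger J_j=\mathbb 1$, the channel with Kraus operators $J_j$, minus the identity, equals $\sum_j\mathcal D[J_j]$. Since $\Pi_B$ is a projection, $\mathcal D[\Pi_B]=\mathcal D[\mathbb 1-\Pi_B]$. Put $J_0'=\mathbb 1-\Pi_B$, and $J_j'=J_j$ for $j\ne0$. Then $\sum_j J_j'^\dagger J_j'=2(\mathbb 1-\Pi_B)$.

Write $\sigma_E=\sum_\mu p_\mu|\mu\rangle\langle\mu|$ in an orthonormal eigenbasis. The system operators $\sqrt{p_\mu}\,\langle\nu|J_j'|\mu\rangle$ satisfy 3. □

The terms $W_{B,a}$ do not annihilate $\psi$. We next show that they almost annihilate every vector that can be steered from $\psi$ at a distance.

Let $c$ be the constant in (S), and let $\ell$ be the least integer $\ell\ge\ell_0$ such that

$$d^{\,2(2\ell_0+1)^D}\le e^{c\ell/2}.$$

Then $\ell=O(\ell_0^D)$.

**Lemma 2.2.2.** *There is $\eta=\eta(\ell_0)$, decaying faster than every power of $\ell$, such that $\|P_ZK_BP_Z\|\le|B|\,\eta$ whenever $Z\supseteq B^{+2\ell}$.*

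*Proof.* The projections $\Pi_x$ commute and $\Pi_B=\prod_{x\in B}\Pi_x$. Hence $K_B\le\sum_{x\in B}K_x$. It suffices to bound $\|P_YK_xP_Y\|$, where $X=x^{+\ell_0}$ and $Y=X^{+\ell}\subseteq Z$. Put $s=C|X|e^{-c\ell}$, as in (S).

Expand in the $d^{2|X|}$ Weyl unitaries $w$ of the system on $X$:

$$\mathbb 1-\Pi_x=\sum_w w\otimes O_w .$$

The $O_w$ act on the ancillas and have norm at most one. Set

$$O=\sum_w\langle w\rangle O_w=\langle\psi|(\mathbb 1-\Pi_x)|\psi\rangle,\qquad M=(\mathbb 1-\Pi_x)-\mathbb 1\otimes O=\sum_w(w-\langle w\rangle)\otimes O_w .$$

The operator $M$ is a difference of two operators between $0$ and $\mathbb 1$, so $\|M\|\le1$. By (S), $\|P_YMP_Y\|\le d^{2|X|}s$. By (P), $\|Q_Y\chi\|^2\le|Y|f(\ell_0)$.

Since $\Pi_x\chi=\chi$, we obtain

$$\langle K_x\rangle=\operatorname{tr}(\sigma_EO)=-\langle\chi|M|\chi\rangle\le d^{2|X|}s+2\sqrt{|Y|f(\ell_0)}.$$

Applying (S) to $K_x$ gives

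$$\|P_YK_xP_Y\|\le(d^{2|X|}+1)s+2\sqrt{|Y|f(\ell_0)}.$$

The first term is at most $2C|X|e^{-c\ell/2}$. The second also decays faster than every power of $\ell$, because $\ell$ and $|Y|$ are polynomial in $\ell_0$. □

*Proof of Theorem 1, (c)⇒(b).* Choose an integer $k\ge3$, depending only on $D$, such that the numbers

$$N=(k+4)^D,\qquad N_\partial=N-(k-2)^D$$

satisfy $2\cdot5^DN_\partial\le N/4$.

If $L<(k+4)\ell$, the system has bounded size. We then use the Lindblad terms $|\psi\rangle\langle\phi_j|$, where the $\phi_j$ form an orthonormal basis of $\psi^\perp$. These satisfy (1.1) with $\gamma=\frac12$. So assume $L\ge(k+4)\ell$.

Use cells of size $\ell$. A *block* $B$ is a cube of $k^D$ cells. Let $\hat B$ be $B$ together with two surrounding layers of cells. It has $N$ cells and contains $B^{+2\ell}$. Define

$$V_{B,a}=W_{B,a}\,Q_{\hat B},\qquad \mathcal G_B=\sum_a\mathcal D[V_{B,a}],\qquad \mathcal L=\sum_{\text{blocks }B}\mathcal G_B. \tag{2.1}$$

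Every $V_{B,a}$ annihilates $|\psi\rangle$. The generator has range $O(k\ell)$ and strength at most $4$.

Stack the $W_{B,a}$ into a column operator $\mathbf W$, and the $V_{B,a}$ into $\mathbf V$. Both have norm at most $\sqrt2$. By Lemmas 2.2.1 and 2.2.2,

$$\|\mathbf W-\mathbf V\|=\|\mathbf WP_{\hat B}\|\le\sqrt{2|B|\eta}.$$

Therefore $\mathcal G_B=\mathcal S_B-\mathrm{id}+\mathcal E_B$, where

$$\|\mathcal E_B\|_\diamond\le2(\|\mathbf W\|+\|\mathbf V\|)\,\|\mathbf W-\mathbf V\|\le8\sqrt{(2k\ell)^D\eta}=:\varepsilon .$$

We now fix $\ell_0$ so large that $\varepsilon\le1/(8N)$. This choice does not depend on $L$.

It remains to prove contraction. Let $A_t=e^{t\mathcal L^*}A$ and fix a cell $b$. Exactly $N$ blocks have $b\subseteq\hat B$. Let $\mathcal L_{\rm far}$ be the sum of the other $\mathcal G_B$; it commutes with $E_b$. The operator $Z_t=(1-E_b)A_t$ satisfies

$$\dot Z_t=(\mathcal L_{\rm far}^*-N)Z_t+F_b(t),\qquad F_b(t)=\sum_{B:\,b\subseteq\hat B}(1-E_b)(\mathcal S_B^*+\mathcal E_B^*)A_t .$$

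Since $e^{t\mathcal L^*_{\rm far}}$ is a contraction,

$$\delta_b(A_t)\le e^{-Nt}\delta_b(A)+\int_0^te^{-N(t-u)}\|F_b(u)\|\,du. \tag{2.2}$$

We bound the terms of $F_b$ in three cases.

* If $b$ is one of the $(k-2)^D$ inner cells of $B$, then $(1-E_b)\mathcal S_B^*=0$ by Lemma 2.2.1(1).

* For each of the other $N_\partial$ blocks, let $Y$ be the union of the $5^D$ cells within cell distance two of $b$. Lemma 2.2.1(2) gives $(1-E_b)\mathcal S_B^*E_Y=0$. By (1.2),
$$\|(1-E_b)\mathcal S_B^*A_t\|\le2\sum_{b'\subseteq Y}\delta_{b'}(A_t).$$

* For all $N$ blocks, $\mathcal E_B^*$ acts within $\hat B$ and annihilates $\mathbb 1$. Hence $\mathcal E_B^*E_{\hat B}=0$, and
$$\|(1-E_b)\mathcal E_B^*A_t\|\le2\varepsilon\sum_{b'\subseteq\hat B}\delta_{b'}(A_t).$$

Summing over $b$ gives

$$\sum_b\|F_b(t)\|\le(2\cdot5^DN_\partial+2\varepsilon N^2)\,[\![A_t]\!]\le\tfrac N2\,[\![A_t]\!].$$

Sum (2.2) over $b$ and apply Grönwall's inequality. This yields $[\![A_t]\!]\le e^{-Nt/2}[\![A]\!]$, and (1.1) follows. □

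### 2.3 Necessity of the Two Conditions

The argument for (S) follows [8].

*Proof of Theorem 1, (a)⇒(c).* Given $\ell\ge1$, put $t=\ell/(2v)$. Proposition 1.1.1(2) and (1.1) show that

$$\|e^{t\mathcal L_B^*}A-\langle A\rangle\|\le C|X|e^{-c\ell}\|A\| \tag{2.3}$$

whenever $A$ is supported in $X$ and $B\supseteq X^{+\ell}$.

Take $B=X^{+\ell}$ and $Y=X^{+(\ell+r)}$. By Lemma 1.2.1, $\mathcal L_B$ fixes every state supported in the range of $P_Y$. Hence $P_Y(e^{t\mathcal L_B^*}A)P_Y=P_YAP_Y$, and (2.3) gives (S).

For (P), let $m=9^D$ and use cells of size $a=m(\ell+r)$. Colour the cells with $m$ colours so that distinct cells within cell distance four have different colours. Let $B_j$ be the union of the sets $b^{+a}$ over the cells $b$ of colour $j$. Set

$$\chi=e^{t\mathcal L_{B_m}}\cdots e^{t\mathcal L_{B_1}}\big(|0\rangle\langle0|\big).$$

Each factor is a product of channels on disjoint sets of diameter $O(\ell)$. So $\chi$ is the system marginal of the output of a circuit of radius $O(\ell)$.

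Let $x$ lie in a cell of colour $j$, and put $Q=Q_{x^{+r}}$. Evolve $Q$ backwards through the layers $m,\dots,j+1$. In each layer, omit the terms centred farther than $\ell$ from the current support. By Proposition 1.1.1(2), the total error is at most $Ce^{-c\ell}$.

The result is an operator $A'$ of norm at most one, supported within distance $r+(m-1)(\ell+r)$ of $x$. All the truncated evolutions fix $\psi$, so $\langle A'\rangle=\langle Q\rangle=0$. The $\ell$-neighbourhood of the support of $A'$ lies in $B_j$. Applying (2.3) to layer $j$ gives

$$\operatorname{tr}(\chi Q_{x^{+r}})\le Ce^{-c\ell}\qquad\text{for all }x.$$

Finally, let $X$ be any cube and $B=X^{+\ell}$. By Lemma 1.2.1,

$$\|e^{t\mathcal L_B}\chi-\chi\|_1\le t\sum_{x\in B}\|\mathcal L_x\chi\|_1\le C\ell\,|B|\,e^{-c\ell}.$$

Together with (2.3), this gives $\|\chi_X-\psi_X\|_1\le C|X|e^{-c\ell}$. Thus (P) holds, even with exponentially decaying $f$. □

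### 2.4 Summary

The construction can be stated as a procedure.

> **Algorithm 1: Rapid Stabilisation of a Pure State**
>
> *Input:* A state $\psi$ satisfying (S), and a circuit from (P) of large constant radius.
>
> 1. For each block $B$, form the channel $\mathcal S_B$.
> 2. Write $\mathcal S_B-\mathrm{id}=\sum_a\mathcal D[W_{B,a}]$ as in Lemma 2.2.1.
> 3. Compute the projection $Q_{\hat B}$ onto the kernel of $\psi_{\hat B}$.
> 4. Return the Lindblad terms $V_{B,a}=W_{B,a}Q_{\hat B}$.

Neither (S) nor (P) refers to a Hamiltonian. Nevertheless they produce one.

**Corollary 2.4.1.** *States satisfying (S) and (P) are the unique ground states of frustration-free Hamiltonians with bounded range, bounded terms and a uniform spectral gap.*

*Proof.* Take $H=\sum V^\dagger V$, summed over the Lindblad terms in (b). If $H\phi=\Delta\phi$ with $\phi\perp\psi$, then $\mathcal L|\phi\rangle\langle\psi|=-\frac\Delta2|\phi\rangle\langle\psi|$. This operator is traceless, so (1.1) forces $\Delta\ge2\gamma$. □

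**Remark 1.** The standard way to obtain (P) is to join $\psi$ to a product state by a uniformly gapped path, and to cut the quasi-adiabatic evolution [16] into blocks [17]. The path need not be short or frustration-free.

## 3 Logarithmic or Linear Mixing

### 3.1 Introduction

A generator is *translation invariant* if all the $\mathcal L_x$, on all tori with $L>2r$, are translates of one local term. In this section we allow arbitrary Hamiltonian terms and do not assume frustration-freeness.

**Theorem 2.** *There are $c>0$ and $L_*$, depending only on $D,r,J$, with the following property. Let $\mathcal L$ be translation invariant, with range $r$ and strength $J$. Suppose that on one torus of side $L_0\ge L_*$ it has a pure fixed point and $t_{\rm mix}\le cL_0$. Then it is rapidly mixing on all tori of side $L\ge L_0$, with $\gamma$ of order $1/L_0$.*

**Corollary 3.1.1.** *If such a generator has a pure fixed point on every torus, then either $t_{\rm mix}=O(\log L)$, or $t_{\rm mix}>cL$ for every $L\ge L_*$.*

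Finite-size criteria of this type are familiar for classical spin systems [15]. In the quantum case, local marginals may relax while information survives in correlations. Purity rules this out, through the relation between decoupling and local recovery (see [18]).

### 3.2 The Finite-Size Criterion

*Proof of Theorem 2.* Put $\ell=\lfloor L_0/13\rfloor$ and $t=\ell/(2v)$. Let $\Phi_0$ and $\Phi$ denote $e^{t\mathcal L}$ on the tori of sides $L_0$ and $L$. Let $\psi$ be the pure fixed point of $\Phi_0$.

Let $\varepsilon>0$ be a small number depending only on $D$. If $c$ is small, then $t/t_{\rm mix}$ is large, so

$$\|\Phi_0\rho-\psi\|_1\le\varepsilon\quad\text{for all states }\rho.$$

If $L_*$ is large, then $\ell\ge2r$. Moreover, the Lieb–Robinson errors in Steps 1 and 3, which are $O(L_0^De^{-\ell/2})$, add up to at most $\varepsilon$ each time they are used.

Use cells of size $\ell$ on the large torus. Fix a cell $b$ and put $X=b^{+\ell}$ and $Y=X^{+3\ell}$. The box $Y^{+(\ell+r)}$ has sides at most $13\ell$, so we may also regard it as a subset of the small torus.

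*Step 1: decoupling.* On the small torus, apply $\Phi_0$ to a product state. For observables on $X\cup Y^c$, Proposition 1.1.1(2) lets us keep only the terms centred within distance $\ell$ of that set. These terms form two groups with disjoint supports. Hence $\psi_{X\cup Y^c}$ is within $2\varepsilon$ of a product state, and

$$\|\psi_{X\cup Y^c}-\psi_X\otimes\psi_{Y^c}\|_1\le6\varepsilon .$$

*Step 2: recovery.* The shell $W=Y\setminus X$ purifies $\psi_{X\cup Y^c}$. By Uhlmann's theorem, an isometry $W\to W_1W_2$ maps $\psi$ to within $O(\sqrt\varepsilon)$ of a product of pure states $\alpha_{XW_1}\otimes\beta_{W_2Y^c}$.

Define a channel $\mathcal R$ from $W$ to $Y$ as follows. Apply the isometry, discard $W_1$, prepare $\alpha$ on $XW_1$, and apply a channel that inverts the isometry. Then $\|\mathcal R(\operatorname{tr}_X\psi)-\psi\|_1=O(\sqrt\varepsilon)$.

Every extension of $\psi_Y$ to another system arises from $\psi$ by a channel on $Y^c$, so it obeys the same bound. By Uhlmann's theorem again, any state $\omega$ with $\|\omega_Y-\psi_Y\|_1\le2\varepsilon$ is within $O(\sqrt\varepsilon)$ of such an extension. Therefore

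$$\|\mathcal R(\operatorname{tr}_X\omega)-\omega\|_1=O(\sqrt\varepsilon), \tag{3.1}$$

with an absolute constant. In particular, (3.1) applies to states on the large torus.

*Step 3: the input on one cell is forgotten.* On either torus, the evolution of an observable on $Y$ is approximated by that under $\mathcal L_{Y^{+\ell}}$. This generator is the same on both tori. Hence $\|(\Phi\rho)_Y-\psi_Y\|_1\le2\varepsilon$ for every state $\rho$ on the large torus.

So (3.1) holds for both $\Phi\rho$ and $\Phi E_b\rho$. By Proposition 1.1.1(1) with $\mathcal K=1-E_b$, their marginals outside $X$ differ by at most $\varepsilon$. Applying $\mathcal R$ to these marginals gives $\|\Phi\rho-\Phi E_b\rho\|_1=O(\sqrt\varepsilon)$. By duality, there is an absolute constant $C_0$ with

$$\|(1-E_b)\Phi^*A\|\le C_0\sqrt\varepsilon\,\|A\|\quad\text{for all }A. \tag{3.2}$$

*Step 4: contraction.* Let $Y_j$ be the union of the cells within cell distance $j$ of $b$. Write

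$$A=(1-E_{Y_1})A+\sum_{j\ge1}(E_{Y_j}-E_{Y_{j+1}})A+E_\Lambda A .$$

The last term is a scalar. Apply (3.2) to the first term. The $j$th term of the sum is supported at distance at least $j\ell$ from $b$. Its norm is at most the sum of $\delta_{b'}(A)$ over the cells of $Y_{j+1}\setminus Y_j$. Apply Proposition 1.1.1(1) to it.

Summing over $b$ gives

$$[\![\Phi^*A]\!]\le\Big(3^DC_0\sqrt\varepsilon+C\ell^D\sum_{j\ge1}(2j+3)^De^{\ell/2-j\ell}\Big)[\![A]\!].$$

For small $\varepsilon$ and large $L_*$, the factor is at most $\frac12$. Iterating proves (1.1) at multiples of $t$. The left side of (1.1) is non-increasing in time, so the bound extends to all times. □

**Remark 2.** Combining Theorems 1 and 2 gives a lower bound. Suppose pure states $\psi_L$, one on each torus, violate (S) or (P). Then every translation invariant, frustration-free generator of finite range with these fixed points has $t_{\rm mix}=\Omega(L)$.

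## 4 Engineering Pure State Fixed Points in Polynomial Time

### 4.1 Introduction

We now drop the geometry. Let $\psi=\psi_n$ be a family of $n$-qubit states, and fix $\alpha>0$. A generator or Hamiltonian is *few-body* if each of its terms acts on $O(1)$ qubits, and the number and norms of the terms are polynomial in $n$.

We call the family *efficiently stabilisable* if $\Psi=\psi\otimes|0\cdots0\rangle$, with $O(n^\alpha)$ ancilla qubits, is the fixed point of a few-body generator with polynomial mixing time. The counterparts of (P) and (S) are as follows.

**(P′)** A polynomial circuit of $O(1)$-qubit channels on $n+O(n^\alpha)$ qubits maps $|0\cdots0\rangle$ to a state whose first $n$ qubits have fidelity $F\ge1/\mathrm{poly}(n)$ with $\psi$.

**(S′)** The state $\psi$ is a non-degenerate eigenvector of a few-body Hamiltonian $H_0$. Its eigenvalue is at distance at least $1/\mathrm{poly}(n)$ from the others.

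**Theorem 3.** *The family is efficiently stabilisable if and only if (P′) and (S′) hold. The generators can be chosen purely dissipative if and only if, in addition, one can take $H_0=\sum_jh_j$ with $O(1)$-qubit terms $h_j\ge0$ that annihilate $\psi$.*

We use a dissipative clock as in [3]. Our clock stops after the preparation, and it restarts only when a test detects a deviation from $\psi$. This makes the fixed point exact even when the circuit is inaccurate.

### 4.2 Preparing, Testing and Restarting

*Proof of Theorem 3. Necessity.* The Lie–Trotter formula for $e^{t_{\rm mix}\mathcal L}$ gives (P′).

A pure fixed point is an eigenvector of all Lindblad terms [2, Thm. 1]. After shifting these by scalars and adjusting the Hamiltonian, we have $V_a\Psi=0$ and $H\Psi=0$. The generator remains few-body.

Let $K=\sum_aV_a^\dagger V_a$, and let $\phi\perp\Psi$ be a unit vector. The operator $X=|\phi\rangle\langle\Psi|$ satisfies $\mathcal LX=(-\mathrm iH-\frac12K)X$. Its Hermitian and anti-Hermitian parts are traceless, so $\|e^{2t_{\rm mix}\mathcal L}X\|_1\le\frac12$. Therefore

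$$\tfrac12\le2t_{\rm mix}\|\mathcal LX\|_1\le2t_{\rm mix}\big(1+\|K\|^{1/2}\big)\langle\phi|H^2+K|\phi\rangle^{1/2}.$$

Thus $H^2+K$ has kernel $\mathbb C\Psi$ and an inverse polynomial gap. Its expectation in the ancilla state $|0\cdots0\rangle$ is the required $H_0$. In the purely dissipative case $H=0$, and $H_0$ has the additional stated form.

*Sufficiency.* We first simplify the data. In the general case, replace $H_0$ by $(H_0-E)^2$, where $E$ is the eigenvalue of $\psi$. In both cases, add the projections $|1\rangle\langle1|$ of the circuit's work qubits to $H_0$, and regard these qubits as part of the system. After rescaling, $0\le H_0\le\mathbb 1$, its kernel is $\mathbb C\psi$, and its gap $\Delta$ is inverse polynomial.

Let the circuit begin by resetting all qubits and end by resetting the work qubits. Let $C_{\tau,a}$ be the Kraus operators of its gates, for $1\le\tau\le T$. Add an identity gate at $\tau=0$.

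Introduce $m=\lceil n^\alpha\rceil+1$ clock qubits, one of which is called $f$. For a large constant $q$, choose distinct $q$-element sets $S_1,\dots,S_T$ of clock qubits that avoid $f$. Put $S_0=\{f\}$ and $S_{T+1}=\emptyset$.

Let $R_\tau$ act on $S_\tau\cup S_{\tau+1}$. It maps the basis vector with ones exactly on $S_\tau$ to the one with ones exactly on $S_{\tau+1}$, and annihilates the other basis vectors. Define $\mathcal L=\mathcal L_1+\lambda\mathcal L_2+\lambda'\mathcal L_3$, where

$$\mathcal L_1=\sum_{\tau,a}\mathcal D[C_{\tau,a}\otimes R_\tau],\qquad \mathcal L_2=\sum_{\text{clock qubits }i}\mathcal D\big[|0\rangle\langle1|_i\big].$$

For the test $\mathcal L_3$ we take

$$\sum_j\mathcal D\big[h_j^{1/2}\otimes|1\rangle\langle0|_f\big]\qquad\text{or}\qquad-\mathrm i\,[H_0\otimes\sigma_x^{(f)},\cdot\,],$$

in the purely dissipative and the general case respectively. Then $\|\mathcal L_2\|_\diamond\le2m$ and $\|\mathcal L_3\|_\diamond\le2$.

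All Lindblad terms and the Hamiltonian annihilate $\Psi$. Hence the weight $\langle\Psi|\rho(t)|\Psi\rangle$ never decreases. Set

$$t_1=2(T+1),\qquad\lambda=\frac F{16mt_1},\qquad t_2=\frac1\lambda\log\frac{200^2(m+q)}{F^2},\qquad\lambda'=\frac F{200t_2}.$$

We follow the evolution through three stages.

*Clearing.* Count the excited clock qubits, with $f$ counted $q$ times. Under $\mathcal L_1+\lambda\mathcal L_2$ the mean count decays at least as fast as $e^{-\lambda t}$. After time $t_2$, the state is therefore within $F/100$ of a state with an empty clock. Including $\lambda'\mathcal L_3$ adds at most $F/100$ to this trace distance.

*Running.* Suppose the clock is exactly $S_0$ or $S_1$. Under $\mathcal L_1$ the gates occur in order at unit rate. By Markov's inequality they finish within time $t_1$ with probability at least $\frac12$. Under the full generator, the weight of $\Psi$ at time $t_1$ is thus at least

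$$F/2-(2m\lambda+2\lambda')t_1\ge F/4 .$$

*Testing.* Suppose the clock is empty and $\Psi$ has weight $w$. Decompose the evolution according to its first jump. The evolution without jumps preserves the weight of $\Psi$.

In the purely dissipative case, it damps the other components by $e^{-\lambda'tH_0/2}$. In the general case, consider an eigenspace of $H_0$ with eigenvalue $u\ge\Delta$. There it acts on $f$ with generator

$$\begin{pmatrix}0&-\mathrm i\lambda'u\\-\mathrm i\lambda'u&-(1+\lambda)/2\end{pmatrix}.$$

The two eigenvalues are real, are at most $-(\lambda'u)^2$, and are separated by a constant. So in both cases a jump occurs by time $t_3=C(\lambda'\Delta)^{-2}$ with probability at least $(1-w)/2$.

With conditional probability at least $\frac12$, this jump leaves the clock in $S_0$ or $S_1$. By the running stage, the weight of $\Psi$ at time $t_3+t_1$ is at least $w+(1-w)F/16\ge F/16$.

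Combining the stages, every initial state has weight at least $F/16-F/50\ge F/25$ on $\Psi$ at time $t_*=t_1+t_2+t_3$. The positive operator $e^{t_*\mathcal L^*}(\mathbb 1-\Psi)$ annihilates $\Psi$, so

$$e^{t_*\mathcal L^*}(\mathbb 1-\Psi)\le(1-F/25)(\mathbb 1-\Psi).$$

Iterating gives $t_{\rm mix}=O(t_*/F)$, which is polynomial. □

## 5 Applications

### 5.1 Ising States

Let $\pi$ be the zero-field, nearest-neighbour ferromagnetic Ising measure on the torus, with $D\ge2$ and inverse temperature $\beta$. Let $\beta_c$ be the critical value. The tensor network state of [19] is

$$|\psi_\beta\rangle=\sum_s\sqrt{\pi(s)}\,|s\rangle .$$

**Corollary 5.1.1.** *The states $\psi_\beta$ satisfy the equivalent conditions of Theorem 1 if and only if $\beta<\beta_c$.*

*Proof.* Condition (S) implies that spin correlations decay exponentially, uniformly in $L$. By Griffiths' inequality, so do the correlations in infinite volume with free boundary. This fails for $\beta\ge\beta_c$ [20].

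For $\beta<\beta_c$ we use strong spatial mixing. Condition on the spins of any set in two ways that agree within distance $\ell$ of $X$. Then the two laws on $X$ differ by at most $C|X|e^{-c\ell}$ in total variation. This follows by monotone coupling from two published results. Boundary influence on a spin is largest at zero field [21], and at zero field it decays exponentially [20].

To prove (S), let $Y=X^{+\ell}\neq\Lambda$ with $\ell\ge2$; the other cases are trivial. By the Markov property, the support of $\psi_Y$ lies in the span of the vectors $|\tau\rangle\otimes|\psi^\tau\rangle$. Here $\tau$ is a configuration on the inner boundary of $Y$, and $\psi^\tau$ is the corresponding conditional state inside.

An operator $A$ on $X$ is block diagonal in $\tau$. Moreover, $\langle\psi^\tau|A|\psi^\tau\rangle$ is the conditional mean of one fixed function of the spins adjacent to $X$, bounded by $\|A\|$. Spatial mixing now gives (S).

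To prove (P), use cells of size $\ell$. Colour them with $5^D$ ordered colours so that distinct cells within cell distance two have different colours. Call the adjacent cells of earlier colour the *parents* of $b$. Colour by colour, apply gates controlled by the parents which map $|0\rangle$ on $b$ to

$$\sum_{s_b}\sqrt{\pi(s_b\mid s_{\rm parents})}\;|s_b\rangle .$$

This circuit has radius $O(\ell)$.

Given a cube $X$, take the cells that meet $X$, their neighbours, and all ancestors of these. This set $\mathcal C$ has $O(|X|)$ cells. The gates with targets outside $\mathcal C$ can be postponed to the end, and they do not act on $X$. So $\chi_X$ is the marginal of a vector $\sum\sqrt{\pi'(s_{\mathcal C})}\,|s_{\mathcal C}\rangle$.

The chain rule and spatial mixing give $\|\pi'-\pi_{\mathcal C}\|_1\le C|X|\ell^De^{-c\ell}$. By the Markov property, $\psi_X$ is the marginal of the same vector with $\pi_{\mathcal C}$ in place of $\pi'$. Since $\|\sqrt{\pi'}-\sqrt{\pi_{\mathcal C}}\|_2^2\le\|\pi'-\pi_{\mathcal C}\|_1$, condition (P) follows. □

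### 5.2 Dicke States

Let $|D_{n,w}\rangle$ be the uniform superposition of the $n$-bit strings of weight $w$, with $0<w<n$. The construction in [1, Sec. 3.4.6] treats $D_{4,2}$ and leaves larger cases open.

Purely dissipative $k$-body terms cannot stabilise $D_{n,w}$ when $n\ge2k$. Indeed, any $k$-qubit operator that annihilates it also annihilates $|0\cdots0\rangle$ if $w\le n/2$, and $|1\cdots1\rangle$ otherwise. A few-body Hamiltonian removes the obstruction.

**Corollary 5.2.1.** *Every Dicke state is the unique fixed point of a few-body generator on its own $n$ qubits, with mixing time polynomial in $n$.*

*Proof.* We may assume that $n$ is large. The symmetric subspace of three qubits has dimension four. Three-qubit unitaries on disjoint triples therefore map $D_{n,w}$ to $\psi'\otimes|0\rangle^{\otimes\lfloor n/3\rfloor}$.

The state $\psi'$ has Schmidt rank at most $n+1$ across each cut between triples. Hence it has a polynomial circuit with $O(\log n)$ work qubits [22], and (P′) holds.

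The Hamiltonian

$$\sum_{i<j}(\mathbb 1-\mathrm{SWAP}_{ij})+\Big(\sum_i|1\rangle\langle1|_i-w\Big)^2$$

has unique ground state $D_{n,w}$ and gap at least one. Conjugate it by the unitaries and take the expectation in $|0\rangle$ on the freed qubits. This gives (S′) for $\psi'$.

Apply Theorem 3 with $\alpha=\frac12$, using freed qubits as the ancillas and damping any that remain unused. Conjugating back increases the number of qubits in each term by a factor of at most three. □

### 5.3 Outlook

The range in Theorem 1 is constant, but we have not tried to make it small. Two questions remain open. We do not know whether condition (S) is still necessary for rapid mixing when the generator fixes the target only as a sum, and not term by term. We also do not know whether Theorem 2 extends to arbitrary mixed fixed points, since its proof uses purity to construct the recovery channel.

## References

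[1] C. P. O'Meara, *A Lie Theoretic Framework for Controlling Open Quantum Systems*, doctoral thesis, Technische Universität München; arXiv version October 2025.

[2] B. Kraus, H. P. Büchler, S. Diehl, A. Kantian, A. Micheli and P. Zoller, *Preparation of entangled states by quantum Markov processes*, Phys. Rev. A **78**, 042307 (2008).

[3] F. Verstraete, M. M. Wolf and J. I. Cirac, *Quantum computation and quantum-state engineering driven by dissipation*, Nature Phys. **5**, 633 (2009).

[4] F. Ticozzi and L. Viola, *Stabilizing entangled states with quasi-local quantum dynamical semigroups*, Phil. Trans. R. Soc. A **370**, 5259 (2012).

[5] F. Ticozzi and L. Viola, *Steady-state entanglement by engineered quasi-local Markovian dissipation*, Quantum Inf. Comput. **14**, 265 (2014).

[6] D. Baruah, G. Styliaris, J. I. Cirac and R. Trivedi, *Dissipative preparation of injective tensor network states*, preprint (2026).

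[7] Y. Zhan, Z. Ding, J. Huhn, J. Gray, J. Preskill, G. K.-L. Chan and L. Lin, *Rapid quantum ground state preparation via dissipative dynamics*, arXiv:2503.15827.

[8] T. S. Cubitt, A. Lucia, S. Michalakis and D. Pérez-García, *Stability of local quantum dissipative systems*, Commun. Math. Phys. **337**, 1275 (2015).

[9] R. König and F. Pastawski, *Generating topological order: no speedup by dissipation*, Phys. Rev. B **90**, 045101 (2014).

[10] B. Nachtergaele, A. Vershynina and V. A. Zagrebnov, *Lieb–Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics*, Contemp. Math. **552**, 161 (2011).

[11] T. Barthel and M. Kliesch, *Quasilocality and efficient simulation of Markovian quantum dynamics*, Phys. Rev. Lett. **108**, 230504 (2012).

[12] A. W. Majewski and B. Zegarlinski, *Quantum stochastic dynamics I: spin systems on a lattice*, Math. Phys. Electron. J. **1** (1995).

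[13] S. Michalakis and J. P. Zwolak, *Stability of frustration-free Hamiltonians*, Commun. Math. Phys. **322**, 277 (2013).

[14] Z. Landau and Y. Liu, *Learning quantum states prepared by shallow circuits in polynomial time*, arXiv:2410.23618.

[15] R. L. Dobrushin and S. B. Shlosman, *Constructive criterion for the uniqueness of Gibbs field*, in Statistical Physics and Dynamical Systems, Birkhäuser (1985).

[16] S. Bachmann, S. Michalakis, B. Nachtergaele and R. Sims, *Automorphic equivalence within gapped phases of quantum lattice systems*, Commun. Math. Phys. **309**, 835 (2012).

[17] J. Haah, M. B. Hastings, R. Kothari and G. H. Low, *Quantum algorithm for simulating real time evolution of lattice Hamiltonians*, Proc. FOCS (2018).

[18] S. T. Flammia, J. Haah, M. J. Kastoryano and I. H. Kim, *Limits on the storage of quantum information in a volume of space*, Quantum **1**, 4 (2017).

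[19] F. Verstraete, M. M. Wolf, D. Pérez-García and J. I. Cirac, *Criticality, the area law, and the computational power of projected entangled pair states*, Phys. Rev. Lett. **96**, 220601 (2006).

[20] M. Aizenman, D. J. Barsky and R. Fernández, *The phase transition in a general class of Ising-type models is sharp*, J. Stat. Phys. **47**, 343 (1987); H. Duminil-Copin and V. Tassion, Commun. Math. Phys. **343**, 725 (2016).

[21] J. Ding, J. Song and R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Relat. Fields **186**, 477 (2023).

[22] C. Schön, E. Solano, F. Verstraete, J. I. Cirac and M. M. Wolf, *Sequential generation of entangled multiqubit states*, Phys. Rev. Lett. **95**, 110503 (2005).
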